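\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Error Bounds for Density Estimates\\ from an Ergodic Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginal density of a stationary ergodic process is known to lie in a class $\cF$, and nothing is known about the dependence. We determine when stopping rules can estimate the density with any prescribed $L_1$ accuracy and confidence. The condition is necessary and sufficient for an arbitrary class of densities on $\R^d$. It follows from an exact formula for the infimum of the levels of power-one sequential tests between two arbitrary sets of densities. For compact classes and for location families, the condition is that no member dominates a positive multiple of a mixture of the others. It holds for normal densities of known variance and for some infinite-dimensional classes, and it fails for every convex class with more than one member. For compact classes that satisfy it, we give upper and lower bounds on the expected sample size that such rules need on independent data. For a normal mean with known variance, we find the exact asymptotic minimax expected length, on independent data, of randomized confidence intervals that are valid under ergodicity alone. It is of order $1/\sqrt{\log n}$.
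\end{abstract}

\section{Introduction}

A density estimate is more useful when it comes with a bound on its error. Let $X_1,X_2,\ldots$ be a stationary process in $\R^d$ whose marginal density $f$ belongs to a known class $\cF$. Given $\epsilon$ and $\eta$, one would like to observe the process for a while, stop, and announce an estimate $\hat f$ such that
\begin{equation}
\label{goal}
P\Bigl\{\int|\hat f-f|\,dx>\epsilon\Bigr\}\le\eta .
\end{equation}
If the observations are independent and $\cF$ is totally bounded, a fixed sample size suffices (Yatracos \cite{Yat}).

For ergodic observations, attention has centered on consistency. Gy\"orfi and Lugosi \cite{GL} found ergodic processes on which kernel estimates fail, and Adams and Nobel \cite{AN} proved that every procedure fails on some ergodic process. Nobel, Morvai and Kulkarni \cite{NMK} restored consistency by assuming known bounds on the variation of $f$. Their scheme needs only the convergence of relative frequencies, and so applies to individual sequences. In that setting one can never know that an estimate is accurate, because any finite string can begin a sequence with any limiting density. Since ergodic averages may converge arbitrarily slowly, one might expect the same of ergodic processes.

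Stopping rules and confidence sequences for dependent data usually rest on limit theorems for the observed process; see Glynn and Whitt \cite{GW} and, more recently, \cite{BGY,KS}. Blum and Rosenblatt \cite{BR} studied when fixed precision is attainable in particular time series models. For independent data, the general existence problem goes back to Bahadur and Savage \cite{BS} and Hoeffding and Wolfowitz \cite{HW}, and Ramdas \cite{Ram} has recently characterized the hypotheses that admit tests of power one. For families of ergodic processes, Nobel \cite{Nob} gave sufficient conditions for discernibility. Ryabko \cite{Rya} gave conditions, in terms of ergodic decompositions, for consistent tests of prescribed level on a finite alphabet. We know of no earlier description of the classes $\cF$ for which (\ref{goal}) can be achieved under ergodicity alone.

Here we give such a description. One obstruction is easy to see. If $\sum_i w_ig_i\le f$, then an ergodic process with marginal $f$ can imitate an independent sample from $g_i$, with probability nearly $w_i$, for as long as one likes. Theorem \ref{test} shows that, once the $g_i$ are allowed to range over a neighborhood of the alternative, this is the only obstruction and it determines the best level of a test exactly. Theorem \ref{general} deduces a necessary and sufficient condition for (\ref{goal}), with no assumption on $\cF$. Theorem \ref{proper} simplifies the condition for compact classes and location families. Theorems \ref{cost} and \ref{normal} concern the number of observations required.

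The results separate the three families used as examples in \cite{NMK}. With known variance and unknown location, uniform and normal densities can be estimated as in (\ref{goal}), and exponential densities cannot.

Several of our tools are familiar. Averages of nonnegative statistics give tests under arbitrary dependence (Vovk and Wang \cite{VW}). Ramdas and Manole \cite{RM} use running averages of exchangeable statistics, as well as the randomization that appears in Section \ref{PN}. The largest proportion of one distribution contained in another is studied by Blanchard, Lee and Scott \cite{BLS}. The duality between dominated mixtures and nonnegative functions has a counterpart in the theory of moduli of families of measures \cite{Fug,ADS}. The main new step is Lemma \ref{key}, which shows that a rule that stops on every ergodic process must have a continuity property. Like the constructions in \cite{AN,NMK}, it uses different densities on different time scales, but it requires no special form of these densities.

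\section{The Ergodic Setting}

Let $\cD$ be the set of probability densities on $\R^d$, with the $L_1$ norm $\|\cdot\|$. Compactness and distance refer to this norm, and inequalities between densities hold almost everywhere. Write $\mu_f(A)=\int_Af\,dx$ and $\ip ef=\int ef\,dx$. Let $\hat\mu_n$ be the empirical measure of $X_1,\ldots,X_n$, so that $\hat\mu_n(e)=n^{-1}\sum_{i\le n}e(X_i)$. As in \cite{NMK}, an individual sequence has {\em limiting density} $f$ if $\hat\mu_n(A)\to\mu_f(A)$ for every product of intervals $A$.

Let $\cS(f)$ be the set of laws of stationary processes with marginal density $f$, and let $\cE(f)$ be the set of ergodic laws in $\cS(f)$. The i.i.d.\ law is denoted by $P_f$, and its expectation by $E_f$. A process is {\em finitely dependent} if it is $m$-dependent for some $m$. Stationary finitely dependent processes are ergodic. All stopping times and estimates are Borel functions of the observations.

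Our positive results rest on the maximal ergodic inequality (see \cite{Kre}).

\begin{prop}
\label{max}
If $P\in\cS(f)$, $e\ge0$ is a Borel function and $c>0$, then
\[
P\{\hat\mu_n(e)\ge c\mbox{ for some }n\}\le\ip ef/c .
\]
\end{prop}

An {\em $(\epsilon,\eta)$-rule} for $\cF\subseteq\cD$ consists of a stopping time $\tau$ and an estimate $\hat f\in L_1$ based on $X_1,\ldots,X_\tau$, such that $P\{\tau<\infty\}=1$ and (\ref{goal}) holds for every $f\in\cF$ and $P\in\cE(f)$. Call $\cF$ {\em certifiable} if it has an $(\epsilon,\eta)$-rule for all $\epsilon,\eta>0$.

We begin with the corresponding testing problem. For $\cA,\cB\subseteq\cD$, a {\em test} of $\cA$ against $\cB$ is a stopping time $\tau$ that is almost surely finite under every $P\in\cE(g)$ with $g\in\cB$. Stopping means rejecting $\cA$, so a test has power one by definition. Its {\em level} is
\[
\sup\bigl\{P\{\tau<\infty\}:\ f\in\cA,\ P\in\cE(f)\bigr\}.
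\]
For $\cU\subseteq\cD$ define
\[
\kappa(\cA,\cU)=\sup\Bigl\{\sum_{i=1}^mw_i:\ m\ge1,\ w_i\ge0,\ g_i\in\cU,\ f\in\cA,\ \sum_{i=1}^mw_ig_i\le f\Bigr\}.
\]
Empty suprema are zero. The {\em setwise topology} on $\cD$ is the weakest one in which $g\mapsto\mu_g(A)$ is continuous for every Borel set $A$. It is the restriction to $\cD$ of the weak topology of $L_1$. Let
\[
\kappa^*(\cA,\cB)=\inf\{\kappa(\cA,\cU):\ \cB\subseteq\cU\subseteq\cD,\ \cU\mbox{ setwise open}\}.
\]

\begin{thm}
\label{test}
For arbitrary $\cA,\cB\subseteq\cD$, the infimum of the levels of the tests of $\cA$ against $\cB$ equals $\kappa^*(\cA,\cB)$.
\end{thm}

\begin{thm}
\label{general}
For an arbitrary nonempty class $\cF\subseteq\cD$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cF$ is certifiable.
\item[(b)] For every $\eta>0$ there are estimates $\phi_n$ and radii $r_n$, based on $X_1,\ldots,X_n$, such that for all $f\in\cF$ and $P\in\cE(f)$,
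\[
P\{\|\phi_n-f\|\le r_n\mbox{ for all }n\}\ge1-\eta,
\]
and both $r_n$ and $\|\phi_n-f\|$ tend to zero almost surely.
\item[(c)] $\kappa^*(\cA,\cB)=0$ whenever $\cA,\cB\subseteq\cF$ are at positive distance.
\end{enumerate}
\end{thm}

For many classes the neighborhoods can be dispensed with. Call $\cF$ {\em proper} if $\{f\in\cF:\mu_f(K)\ge\gamma\}$ is compact for every bounded cube $K$ and every $\gamma>0$. Compact classes are proper, and so is the family of all translates of a density. For a finite Borel measure $\rho$ on $\cF$, write $\int g\,\rho(dg)\le f$ if $\int\mu_g(A)\rho(dg)\le\mu_f(A)$ for all Borel $A$. Call $\cF$ {\em irreducible} if, for every $f\in\cF$, each such $\rho$ is concentrated on $\{f\}$.

\begin{thm}
\label{proper}
For a nonempty proper class $\cF$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cF$ is certifiable.
\item[(b)] $\cF$ is irreducible.
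\item[(c)] For each $f\in\cF$ there is a Borel function $e:\R^d\to[0,\infty]$ such that $\ip ef<\infty$, while $\ip eg=\infty$ for every other $g\in\cF$.
\item[(d)] For every $\eta>0$ there are estimates $\phi_n$ and radii $r_n$ such that, for each $f\in\cF$, $r_n\to0$ in $P_f$-probability and $P\{\|\phi_n-f\|>r_n\}\le\eta$ for each $n$ and each finitely dependent $P\in\cS(f)$.
\end{enumerate}
When these hold, the $(\epsilon,\eta)$-rules can be chosen to stop on every individual sequence with limiting density in $\cF$.
\end{thm}

Condition (c) has the form of Fuglede's criterion for an exceptional family of measures \cite{Fug}. Condition (d) shows that no further proper classes become certifiable if one assumes strong mixing at an unknown rate, or even $m$-dependence with $m$ unknown.

\begin{cor}
\label{families}
\begin{enumerate}
\item[(i)] The family $\{f_0(\cdot-\theta):\theta\in\R^d\}$ is certifiable if $\int e^{\lambda\cdot x}f_0(x)\,dx<\infty$ for every $\lambda\in\R^d$. If $d=1$ and $f_0$ is log-concave, this condition is also necessary.
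\item[(ii)] Let $f_\theta\propto e^{\theta\cdot T}f_0$ be a minimal exponential family with $T:\R^d\to\R^k$. Let $\Theta$ be a compact set with nonempty interior, contained in the interior of the natural parameter space. Then $\{f_\theta:\theta\in\Theta\}$ is certifiable if and only if the law of $T$ is not carried by a closed half-space.
\item[(iii)] Let $\varphi$ be the standard normal density and fix $C<\infty$. The class of densities $\varphi(y-m(x))$ on $[0,1]\times\R$, where $|m|\le C$ and $m$ has total variation at most $C$, is certifiable.
\item[(iv)] No convex class with more than one member is certifiable.
\end{enumerate}
\end{cor}

The bounded variation classes of \cite{NMK} are convex. Thus neither the scheme of that paper nor any other can be supplied with error bounds as in Theorem \ref{general}(b) on those classes. Part (iii) shows that a bound on the variation of a regression function does yield such error bounds, when the design is uniform and the noise is standard normal. The positive results depend on the model being exact. A class that contains both $g$ and a contamination $(1-\gamma)g+\gamma h\ne g$, with $0<\gamma<1$, violates Theorem \ref{general}(c).

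\head{Example:} Irreducibility is not sufficient for general classes. Let $h_k$ be the density on $[0,1]$ that equals $2$ where the $k$th binary digit is zero, and vanishes elsewhere. On $\R\times[0,1]$ put $g(x,y)=\varphi(x)$ and $f_k(x,y)=\varphi(x-1/k)h_k(y)$. The class $\{g,f_1,f_2,\ldots\}$ is irreducible, since its first marginals are distinct translates of $\varphi$. However, $\|f_k-g\|\ge1$ and $f_k\to g$ setwise. Hence $\kappa^*(\{f_1,f_2,\ldots\},\{g\})=1$, and the class is not certifiable.

\medskip

Consider next how long a rule must wait when the data happen to be independent. Let $n^*(\epsilon,\eta)$ be the infimum of $\sup_{g\in\cF}E_g\tau$ over all $(\epsilon,\eta)$-rules for $\cF$. For $0<s\le1$ put
\begin{align*}
D_s(g,f)&=\int(g-f/s)_+\,dx,\\
\delta_{\cF}(\epsilon,s)&=\inf\bigl\{D_s(\bar g,f):\ f\in\cF,\ \bar g\in\conv\{g\in\cF:\|g-f\|\ge\epsilon\}\bigr\},
\end{align*}
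where an empty infimum is taken to be one. Let $N(r)$ be the least number of closed balls of radius $r$, with centers in $\cF$, that cover $\cF$.

\begin{thm}
\label{cost}
Let $\cF$ be nonempty, compact and irreducible. Then $\delta_{\cF}$ is everywhere positive. For $\epsilon>0$ and $0<\eta\le1/4$,
\[
\frac1{16\,\delta_{\cF}(3\epsilon,4\eta)}\ \le\ n^*(\epsilon,\eta)\ \le\ \frac{9\,(1+\log N(r))}{\delta},
\]
where $\delta=\delta_{\cF}(\epsilon/3,\eta/2)$ and $r=\min\{\epsilon/3,\eta\delta/2\}$.
\end{thm}

The two bounds differ by the entropy factor and by constants in the arguments of $\delta_{\cF}$, and we do not claim that they match. For a normal mean and a fixed sample size, an exact asymptotic answer is available. Consider intervals $C_n$, possibly empty, that depend on $X_1,\ldots,X_n$ and on an independent uniform variable. Call $C_n$ {\em valid} if $P\{\theta\in C_n\}\ge1-\eta$ for every $\theta\in\R$ and every stationary ergodic process with $N(\theta,1)$ marginal. Let $L_n(\eta)$ be the infimum over valid intervals of $\sup_\theta E_\theta|C_n|$, where $E_\theta$ refers to i.i.d.\ $N(\theta,1)$ data and $|C_n|$ is the length.

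\begin{thm}
\label{normal}
For $0<\eta<1$,
\[
\lim_{n\to\infty}\sqrt{2\log n}\;L_n(\eta)=2\arccosh(1/\eta)-2\sqrt{1-\eta^2}.
\]
\end{thm}

At $\eta=0.05$ this gives a length of about $3.80/\sqrt{\log n}$. The usual interval, which assumes independence, has length $3.92/\sqrt n$.

Theorem \ref{test} is proved in Section \ref{PT} and Theorem \ref{general} in Section \ref{PG}. Section \ref{PP} contains the proofs of Theorem \ref{proper}, its corollary and Theorem \ref{cost}. Theorem \ref{normal} is proved in Section \ref{PN}.

\section{Proof of Theorem \protect\ref{test}}
\label{PT}

\noindent{\bf Definition:} For a Borel function $u:(\R^d)^n\to[0,1]$ and $h\in\cD$, let
\[
\Psi_u(h)=\sup_{P\in\cS(h)}E_P\,u(X_1,\ldots,X_n).
\]

\begin{lem}
\label{basic}
The function $\Psi_u$ has the following properties.
\begin{enumerate}
\item[(i)] The supremum is unchanged if $P$ is required to be finitely dependent.
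\item[(ii)] $|\Psi_u(h)-\Psi_u(h')|\le n\|h-h'\|/2$.
\item[(iii)] If $w_i\ge0$ and $\sum_{i=1}^mw_ig_i\le f$, then $\sum_iw_i\Psi_u(g_i)\le\Psi_u(f)$. If $\int g\,\rho(dg)\le f$, then $\int E_gu\,\rho(dg)\le\Psi_u(f)$.
\item[(iv)] $\Psi_u(g)\le\Psi_u(f)/s+nD_s(g,f)$ for $0<s\le1$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof:} (i) Fix $P\in\cS(h)$ and an integer $L\ge1$. Let $Y^{(j)}$, $j\in\mathbb Z$, be processes with law $P$, and let $U_j$, $j\in\mathbb Z$, be uniform variables, all independent. Let $a(t)$ be the index of the largest of $U_{t-L},\ldots,U_{t-1}$, and put
\[
X_t=Y^{(a(t))}_{t-a(t)} .
\]
This is a fixed function of the i.i.d.\ pairs $(U_j,Y^{(j)})$, $t-L\le j<t$. Hence $\{X_t\}$ is stationary and finitely dependent, and its marginal density is $h$. We have $a(t+1)\ne a(t)$ only if the largest of $U_{t-L},\ldots,U_t$ is at one of the two ends. Thus $a(1)=\cdots=a(n)$ with probability at least $1-2n/(L+1)$. Given this event, $(X_1,\ldots,X_n)$ has the same law as under $P$, by stationarity. Now let $L\to\infty$.

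(ii) Given a process with law in $\cS(h)$, treat each observation $x$ independently as follows. Keep it with probability $\min\{1,h'(x)/h(x)\}$, and otherwise replace it by a draw from the density proportional to $(h'-h)_+$. The new process has law in $\cS(h')$, and each observation is replaced with probability $\|h-h'\|/2$.

(iii) Write $f=\sum_iw_ig_i+(1-\sum_iw_i)h$ with $h\in\cD$. For any $P_i\in\cS(g_i)$, the law $\sum_iw_iP_i+(1-\sum_iw_i)P_h$ belongs to $\cS(f)$. This gives the first claim. For the second, use $\int P_g\,\rho(dg)$ in place of $\sum_iw_iP_i$.

(iv) Since $\int\min\{g,f/s\}\le1\le\int f/s$, there is a density $h$ with $\min\{g,f/s\}\le h\le f/s$. Then $sh\le f$ and $\|g-h\|/2=\int(g-h)_+\le D_s(g,f)$. Apply (ii) and (iii). $\Box$

\medskip

For a stopping time $\tau$, let $\Psi_k$ denote $\Psi_u$ with $u=I\{\tau\le k\}$, and let
\[
\Psi(h)=\sup_{P\in\cS(h)}P\{\tau<\infty\}.
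\]
Note that $\Psi_k$ increases to $\Psi$.

\begin{lem}
\label{key}
If $g\in\cD$ lies in the setwise closure of $\cG=\{h\in\cD:\Psi(h)\le c\}$, then there is $P\in\cE(g)$ with $P\{\tau<\infty\}\le c$.
\end{lem}

\noindent{\bf Proof:} Let $X$ have density $g$. We attach to $X$ a sequence of nearly independent labels, each of which splits $g$ into densities that are on average close to $\cG$. We then run a Gibbs sampler in which later labels change more slowly.

\smallskip
{\em Step 1: the labels.} Let $\pi_1,\pi_2,\ldots$ be successively finer finite Borel partitions that generate the Borel sets of $\R^d$, and let $\pi_k[x]$ be the cell containing $x$. The labels $\xi_1,\xi_2,\ldots$ will each take finitely many values and will be conditionally independent given $X$. Suppose that $\xi_1,\ldots,\xi_{k-1}$ have been defined. Put
\[
Z_k=(\pi_k[X],\xi_1,\ldots,\xi_{k-1}),\qquad u_z(x)=\Pr\{Z_k=z\mid X=x\}.
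\]
The $u_z$ are finitely many nonnegative Borel functions with sum one. Therefore
\[
W=\Bigl\{h\in\cD:\ \sum_z|\ip{u_z}{h-g}|<2^{-k}\Bigr\}
\]
is a setwise open neighborhood of $g$, and $g$ is in the weak closure of $\cG\cap W$. By Mazur's theorem, $g$ is in the norm closure of $\conv(\cG\cap W)$. Choose $h_1,\ldots,h_m\in\cG\cap W$ and a convex combination $\bar h=\sum_iw_ih_i$ with $\|\bar h-g\|<2^{-k}$.

Let $q_i=w_ih_i/\bar h$ where $\bar h>0$, and $q_i=w_i$ elsewhere. Define $\xi_k$ by $\Pr\{\xi_k=i\mid X\}=q_i(X)$. Then $v_i=\Pr\{\xi_k=i\}=\ip{q_i}g$. When $v_i>0$, the conditional density of $X$ given $\xi_k=i$ is $g_{k,i}=q_ig/v_i$; when $v_i=0$, set $g_{k,i}=h_i$. Since $q_i\bar h=w_ih_i$,
\[
\sum_i|v_i-w_i|\le\sum_i\|q_ig-w_ih_i\|=\|g-\bar h\|<2^{-k},
\]
and so $\sum_iv_i\|g_{k,i}-h_i\|<2\cdot2^{-k}$. This has two consequences. As $h_i\in\cG$, Lemma \ref{basic}(ii) gives
\begin{equation}
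\label{small}
\sum_i\Pr\{\xi_k=i\}\,\Psi_k(g_{k,i})\le c+k2^{-k}.
\end{equation}
As $h_i\in W$, conditional independence gives
\begin{equation}
\label{indep}
\sum_{z,i}\bigl|\Pr\{Z_k=z,\xi_k=i\}-v_i\Pr\{Z_k=z\}\bigr|
=\sum_iv_i\sum_z|\ip{u_z}{g_{k,i}-g}|<3\cdot2^{-k}.
\end{equation}

\smallskip
{\em Step 2: the labels have trivial tail.} Let $\lambda$ be the law of $Y=(X,\xi_1,\xi_2,\ldots)$. Put $\cT_k=\sigma(\xi_k,\xi_{k+1},\ldots)$ and $\cT=\bigcap_k\cT_k$. For $l\ge k$, the vector $(Z_k,\xi_k,\ldots,\xi_{l-1})$ is a function of $Z_l$. By (\ref{indep}) and induction on $l$, the joint law of $Z_k,\xi_k,\ldots,\xi_l$ is within $6\cdot2^{-k}$, in $\ell_1$ distance, of the product of their individual laws. It follows that
\[
|\lambda(G\cap H)-\lambda(G)\lambda(H)|\le6\cdot2^{-k}
\]
for $G\in\sigma(Z_k)$ and $H\in\sigma(\xi_k,\ldots,\xi_l)$. By approximation the same holds for all $H\in\cT_k$. The $\sigma$-fields $\sigma(Z_k)$ increase and generate $\sigma(Y)$. Thus every $H\in\cT$ is independent of $\sigma(Y)$, and so has probability zero or one.

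\smallskip
{\em Step 3: the process.} Define a Markov chain $Y_1,Y_2,\ldots$ with $Y_1\sim\lambda$ as follows. At each step draw an independent integer $K$ with $\Pr\{K=k\}=2^{-k}$, $k\ge1$. Keep $\xi_K,\xi_{K+1},\ldots$, and redraw $(X,\xi_1,\ldots,\xi_{K-1})$ from its conditional law under $\lambda$ given the labels that are kept. Each such move preserves $\lambda$, so the chain is stationary. Its transition operator on $L_2(\lambda)$ is $R=\sum_k2^{-k}\Pi_k$, where $\Pi_k$ is conditional expectation given $\cT_k$.

If $R\psi=\psi$, then
\[
\sum_k2^{-k}\int(\psi-\Pi_k\psi)^2d\lambda=\int\psi\,(\psi-R\psi)\,d\lambda=0 .
\]
Hence $\psi=\Pi_k\psi$ for all $k$, and $\psi$ is constant by Step 2 and reverse martingale convergence. For a shift invariant event $H$, the function $\psi(y)=\Pr\{H\mid Y_1=y\}$ satisfies $R\psi=\psi$, and $\psi(Y_n)\to I_H$ almost surely. So the chain is ergodic. Let $P\in\cE(g)$ be the law of its $X$-coordinate.

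Fix $k$, and consider the chain that uses $\min\{K,k\}$ in place of $K$. It can be coupled to agree with the original chain at times $1,\ldots,k$ with probability at least $1-k2^{-k}$. It is stationary and never changes $\xi_k$. Given $\xi_k=i$, its $X$-coordinate therefore has law in $\cS(g_{k,i})$. By (\ref{small}),
\[
P\{\tau\le k\}\le c+2k2^{-k}.
\]
Letting $k\to\infty$ completes the proof. $\Box$

\head{Proof of Theorem \ref{test}:} We may assume that $\cA$ and $\cB$ are nonempty. Let $\tau$ be a test of level $\eta$. By Lemma \ref{basic}(i), $\Psi\le\eta$ on $\cA$. Fix $0<c<1$, and let $\cU$ be the complement in $\cD$ of the setwise closure of $\{\Psi\le c\}$. Lemma \ref{key} shows that $\cB\subseteq\cU$. If $\sum_iw_ig_i\le f$ with $g_i\in\cU$ and $f\in\cA$, then Lemma \ref{basic}(iii), applied to each $\Psi_k$, gives
\[
c\sum_iw_i\le\sum_iw_i\Psi(g_i)\le\Psi(f)\le\eta .
\]
Thus $\kappa^*(\cA,\cB)\le\eta/c$. Letting $c\to1$ shows that no test has level below $\kappa^*(\cA,\cB)$.

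Conversely, let $\cU\supseteq\cB$ be setwise open. Each member of $\cB$ lies in a subset of $\cU$ of the form
\[
\Bigl\{h\in\cD:\ \max_{A\in\cQ}|\mu_h(A)-\mu_g(A)|<r\Bigr\},
\]
with $\cQ$ a finite Borel partition. These sets are norm open in $\cD$, which is separable, so countably many of them, $V_1,V_2,\ldots$, cover $\cB$. Let $\cQ_j$ be the partition used in $V_j$. Say that a probability measure {\em passes check $j$} if it satisfies the inequality defining $V_j$ when put in place of $\mu_h$. Let $\tau$ be the first $n$ at which $\hat\mu_n$ passes some check. By the ergodic theorem, $\tau$ is a test.

To bound its level, fix $f\in\cA$, $P\in\cE(f)$, an integer $J$, and $t>\kappa(\cA,\cU)$. Let $A_1,\ldots,A_m$ be the cells of positive $\mu_f$-measure in the common refinement of $\cQ_1,\ldots,\cQ_J$, and let $a=(\mu_f(A_1),\ldots,\mu_f(A_m))$. For a probability vector $p\in\R^m$ define the density
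\[
f_p=\sum_{i=1}^m(p_i/a_i)\,fI_{A_i},
\]
and let $M=\{p:f_p\in V_1\cup\cdots\cup V_J\}$. Almost surely all observations lie in $\bigcup_iA_i$. In that case $\hat\mu_n$ passes one of the first $J$ checks if and only if its vector of cell frequencies lies in $M$.

Suppose that $M$ is nonempty. If some $p\in\conv M$ satisfied $tp\le a$, we would have $f_p\in\conv\cU$ and $tf_p\le f$, contrary to the choice of $t$. So $\conv M$ is disjoint from the convex set $\{v\in\R^m:v\le a/t\}$. Separating the two sets gives a nonzero vector $e$ with $e\cdot p\ge e\cdot v$ for all $p\in M$ and $v\le a/t$. Necessarily $e\ge0$, and then
\[
e\cdot p\ge e\cdot a/t>0\qquad\mbox{for all }p\in M .
\]
Apply Proposition \ref{max} to the function $\sum_ie_iI_{A_i}$. It shows that, with probability at least $1-t$, none of the first $J$ checks is ever passed. This is also true if $M$ is empty. Letting $J\to\infty$ and $t\downarrow\kappa(\cA,\cU)$ shows that $\tau$ has level at most $\kappa(\cA,\cU)$. $\Box$

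\section{Proof of Theorem \protect\ref{general}}
\label{PG}

Assume (a), and let $(\tau_j,\hat f_j)$ be a $(1/j,\eta2^{-j})$-rule for each $j\ge1$. At time $n$ take the largest $j\le n$ with $\tau_j\le n$, and put $\phi_n=\hat f_j$ and $r_n=1/j$. If there is no such $j$, put $\phi_n=0$ and $r_n=1$. The selected index tends to infinity almost surely. With probability at least $1-\eta$ no rule errs, and by the Borel--Cantelli lemma only finitely many err, almost surely. This proves (b). Conversely, (b) gives (a) on stopping as soon as $r_n\le\epsilon$.

Assume (a) again, and let $\cA,\cB\subseteq\cF$ be at distance greater than $2\epsilon$. Let $(\tau_j,\hat f_j)$ be an $(\epsilon,\eta2^{-j})$-rule for each $j$. Stop as soon as one of these rules has produced an estimate at distance at most $\epsilon$ from $\cB$. If the marginal density is in $\cA$, this requires some rule to err, and so has probability at most $\eta$. If it is in $\cB$, the probability of stopping is at least $1-\eta2^{-j}$ for every $j$, and so equals one. Theorem \ref{test} gives $\kappa^*(\cA,\cB)\le\eta$, and (c) follows.

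Finally assume (c). Fix $\epsilon,\eta>0$ and a sequence $g_1,g_2,\ldots$ dense in $\cF$, and let
\begin{equation}
\label{pairs}
\cA_j=\{f\in\cF:\|f-g_j\|\ge\epsilon\},\qquad
\cB_j=\{g\in\cF:\|g-g_j\|\le\epsilon/2\}.
\end{equation}
By Theorem \ref{test} there is a test $\tau_j$ of $\cA_j$ against $\cB_j$ with level at most $\eta2^{-j}$. Let $\tau=\min_j\tau_j$, and let $\hat f=g_j$ for the least $j$ attaining the minimum. Since the sets $\cB_j$ cover $\cF$, $\tau$ is almost surely finite. If $\|\hat f-f\|>\epsilon$, then $\tau_j<\infty$ for some $j$ with $f\in\cA_j$. This has probability at most $\eta$, which proves (a). $\Box$

\section{Proofs of Theorems \protect\ref{proper} and \protect\ref{cost}}
\label{PP}

\begin{lem}
\label{positive}
If $\cK$ is compact and irreducible, then $\delta_{\cK}(\epsilon,s)>0$ for all $\epsilon>0$ and $0<s\le1$.
\end{lem}

\noindent{\bf Proof:} Otherwise there are $f_n\in\cK$ and finitely supported probability measures $\rho_n$ on $\{g\in\cK:\|g-f_n\|\ge\epsilon\}$ such that $D_s(\int g\,\rho_n(dg),f_n)\to0$. Along a subsequence, $f_n\to f\in\cK$, and $\rho_n$ converges weakly to a probability measure $\rho$ on $\cK$. The measure $\rho$ gives no mass to the open ball of radius $\epsilon/2$ about $f$. For every Borel set $A$,
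\[
\int\mu_g(A)\,\rho_n(dg)\le\mu_{f_n}(A)/s+o(1).
\]
Since $g\mapsto\mu_g(A)$ is continuous, it follows that $s\int g\,\rho(dg)\le f$. This contradicts irreducibility. $\Box$

\begin{lem}
\label{separate}
Let $f\in\cD$, let $\cB\subseteq\cD$ be nonempty, and let $0<s\le1$.
\begin{enumerate}
\item[(i)] If $D_s(\bar g,f)\ge\delta$ for all $\bar g\in\conv\cB$, there is a Borel function $e:\R^d\to[0,1]$ such that $\ip eg\ge\ip ef/s+\delta$ for all $g\in\cB$.
\item[(ii)] If $\cB$ is compact, $f\notin\cB$, and $\cB\cup\{f\}$ is irreducible, there is a step function $e\ge0$ such that $\ip ef<s$ and $\ip eg>1$ for all $g\in\cB$.
\end{enumerate}
Here a step function is a finite linear combination of indicators of products of bounded intervals.
\end{lem}

\noindent{\bf Proof:} The set $\{e\in L_\infty:0\le e\le1\}$ is convex and weak$^*$ compact, and $\ip e{\bar g-f/s}$ is affine and continuous in each argument. The minimax theorem \cite{Sio} gives
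\[
\max_e\inf_{\bar g\in\conv\cB}\ip e{\bar g-f/s}
=\inf_{\bar g\in\conv\cB}\max_e\ip e{\bar g-f/s}
=\inf_{\bar g\in\conv\cB}D_s(\bar g,f),
\]
which proves (i).

In case (ii), Lemma \ref{positive} applied to $\cB\cup\{f\}$ shows that the hypothesis of (i) holds for some $\delta>0$. Divide the resulting function by $\ip ef/s+\delta/2$. This gives a bounded $e\ge0$ with $\ip ef<s$ and $\inf_{g\in\cB}\ip eg>1$. Take uniformly bounded nonnegative step functions $e_l\to e$ almost everywhere. Then $\ip{e_l}h\to\ip eh$ for each $h\in L_1$. The convergence is uniform on compact sets, because the functionals are uniformly bounded. So $e_l$ has the required properties for large $l$. $\Box$

\head{Proof of Theorem \ref{proper}:} Theorem \ref{general} shows that (a) implies (d).

Assume (d), and suppose that $\int g\,\rho(dg)\le f\in\cF$. Let $u_n$ be the indicator of $\{\|\phi_n-f\|>r_n\}$. By Lemma \ref{basic}(i) and (iii), $\int E_gu_n\,\rho(dg)\le\eta$. For $g\in\cF\setminus\{f\}$,
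\[
E_gu_n\ge1-\eta-P_g\{r_n\ge\|f-g\|/2\}\ \longrightarrow\ 1-\eta .
\]
Fatou's lemma gives $(1-\eta)\rho(\cF\setminus\{f\})\le\eta$. As $\eta$ is arbitrary, (b) holds.

Assume (b). Fix $0<\epsilon\le1$, and define $\cA_j$ and $\cB_j$ by (\ref{pairs}). We construct, for any $j$ and $0<s\le1$, a test of $\cA_j$ against $\cB_j$ of level at most $s$ that stops on every individual sequence with limiting density in $\cB_j$. The last paragraph of Section \ref{PG} then gives (a), together with the final assertion of the theorem.

Choose a bounded cube $K$ with $\mu_{g_j}(K)\ge1/2$. Then $\mu_g(K)\ge1/4$ on $\cB_j$, so $\cB_j$ is compact. The function $e_1=5I_K$ satisfies $\ip{e_1}g>1$ on $\cB_j$, and $\ip{e_1}f<s$ whenever $\mu_f(K)<s/5$. The remaining members of $\cA_j$ form a compact set. For each such $f$, Lemma \ref{separate}(ii) supplies a step function $e$ with $\ip eg>1$ on $\cB_j$ and $\ip ef<s$. The last inequality persists in a neighborhood of $f$. By compactness there are step functions $e_1,\ldots,e_m\ge0$ such that
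\[
\min_i\ip{e_i}g>1\ \ \mbox{for }g\in\cB_j,\qquad
\min_i\ip{e_i}f<s\ \ \mbox{for }f\in\cA_j .
\]
Stop at the first $n$ with $\min_i\hat\mu_n(e_i)>1$. The first inequality ensures termination on every sequence with limiting density in $\cB_j$, and almost sure termination on the corresponding ergodic processes. The second, with Proposition \ref{max}, bounds the level by $s$.

It remains to compare (b) and (c). The set $\cF\setminus\{f\}$ is the increasing union of the compact sets
\[
\cK_l=\{g\in\cF:\ \mu_g([-l,l]^d)\ge1/l,\ \|g-f\|\ge1/l\}.
\]
Under (b), Lemma \ref{separate}(ii) gives $e_l\ge0$ with $\ip{e_l}f<2^{-l}$ and $\ip{e_l}g>1$ on $\cK_l$ (take $e_l=0$ if $\cK_l$ is empty). Then $e=\sum_le_l$ is as required in (c). Conversely, if (c) holds and $\int g\,\rho(dg)\le f$, then $\int\ip eg\,\rho(dg)\le\ip ef<\infty$. So $\rho$ is concentrated on $\{f\}$. $\Box$

\head{Proof of Corollary \ref{families}:} The classes in (i)--(iii) are proper; in (iii) compactness follows from Helly's selection theorem. We check irreducibility, regarding $\rho$ as a measure on the parameters. We use the fact that a finite measure on $\R^k$ whose Laplace transform is bounded on all of $\R^k$ is concentrated at the origin.

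(i) Suppose that $\int f_0(\cdot-\theta')\rho(d\theta')\le f_0(\cdot-\theta)$. Integrating against $e^{\lambda\cdot x}$ gives $\int e^{\lambda\cdot(\theta'-\theta)}\rho(d\theta')\le1$ for all $\lambda$, so $\rho$ is concentrated at $\theta$. Now let $f_0$ be log-concave on $\R$, with $\int e^{\lambda x}f_0\,dx=\infty$. By reflection we may take $\lambda>0$. The concave function $\lambda x+\log f_0(x)$ must be nondecreasing, since otherwise it would eventually decrease at least linearly. Hence $e^{-\lambda}f_0(x-1)\le f_0(x)$, and the family is not irreducible.

(ii) The inequality $\int f_{\theta'}\rho(d\theta')\le f_\theta$ says that $G(T)\le1$ almost surely, where $G(t)=\int e^{(\theta'-\theta)\cdot t}\tilde\rho(d\theta')$ and $\tilde\rho$ is a finite measure equivalent to $\rho$. The set $\{G\le1\}$ is convex, and it is closed by Fatou's lemma. If no half-space carries the law of $T$, this set is all of $\R^k$, so $\rho$ is concentrated at $\theta$. If instead $v\cdot T$ is essentially bounded above for some $v\ne0$, take $\theta$ interior to $\Theta$ and $t>0$ small. Then $f_{\theta+tv}/f_\theta$ is bounded, and $f_{\theta+tv}\ne f_\theta$ by minimality.

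(iii) Suppose that a $\rho$-mixture is dominated by the density with regression function $m$. Integrating against $e^{\lambda(y-m(x))}$ gives
\[
\int\!\!\int_0^1e^{\lambda(m'(x)-m(x))}\,dx\,\rho(dm')\le1\qquad\mbox{for all }\lambda\in\R .
\]
Hence $m'=m$ almost everywhere, for $\rho$-almost every $m'$.

(iv) If $g\ne h$ are in the class, so is $f=(g+h)/2$, and $\kappa^*(\{f\},\{g\})\ge1/2$. Apply Theorem \ref{general}. $\Box$

\head{Proof of Theorem \ref{cost}:} Positivity is Lemma \ref{positive}. For the lower bound, take an $(\epsilon,\eta)$-rule with $M=\sup_gE_g\tau<\infty$, and let $n=\lfloor4M\rfloor$. Fix $f\in\cF$ and a convex combination $\bar g=\sum_iw_ig_i$ of members of $\cF$ with $\|g_i-f\|\ge3\epsilon$. (If there are none, the bound is trivial, as $\tau\ge1$.) Let $u$ be the indicator of $\{\tau\le n,\ \|\hat f-f\|>\epsilon\}$. By Markov's inequality, $E_{g_i}u\ge1-\eta-1/4\ge1/2$. By Lemma \ref{basic}, $\Psi_u(f)\le\eta$ and
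\[
\frac12\le\Psi_u(\bar g)\le\frac{\Psi_u(f)}{4\eta}+nD_{4\eta}(\bar g,f)\le\frac14+4MD_{4\eta}(\bar g,f).
\]
Taking the infimum over $f$ and $\bar g$ gives the lower bound.

For the upper bound we use a net of tests, in the manner of Le Cam \cite{LeC} and Birg\'e \cite{Bir}. Put $s=\eta/2$, and let $f_1,\ldots,f_N\in\cF$ be an $r$-net with $N=N(r)$. When $\cG_j=\{g\in\cF:\|g-f_j\|\ge\epsilon/3\}$ is nonempty, Lemma \ref{separate}(i) gives $e_j:\R^d\to[0,1]$ with
\[
\ip{e_j}g\ge m_j:=\ip{e_j}{f_j}/s+\delta\qquad\mbox{for }g\in\cG_j .
\]
Say that $f_j$ is {\em excluded} at time $n$ if $\cG_j$ is nonempty and $\hat\mu_n(e_j)\ge m_j/2$. Stop at the first time at which all non-excluded centers are within $2\epsilon/3$ of each other. Output the first of them, or $f_1$ if there are none.

Let $f\in\cF$ and $P\in\cE(f)$. By the ergodic theorem, every center at distance at least $\epsilon/3$ from $f$ is excluded for all large $n$. So the rule stops almost surely. Choose $j$ with $\|f-f_j\|\le r$. Since $r\le s\delta$, we have $\ip{e_j}f\le sm_j$ whenever $e_j$ is defined. By Proposition \ref{max}, the probability that $f_j$ is ever excluded is at most $2s=\eta$. If it is never excluded, the error is at most $2\epsilon/3+r\le\epsilon$. Thus we have an $(\epsilon,\eta)$-rule.

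Under $P_f$, Chernoff's bound shows that a center $f_j$ with $f\in\cG_j$ fails to be excluded at time $n$ with probability at most $e^{-nm_j/8}\le e^{-n\delta/8}$. Since $\delta\le1$,
\[
E_f\tau\le1+\int_0^\infty\min\{1,Ne^{-x\delta/8}\}\,dx
=1+\frac{8(1+\log N)}\delta\le\frac{9(1+\log N)}\delta .\qquad\Box
\]

\section{Proof of Theorem \protect\ref{normal}}
\label{PN}

Let $b=\sqrt{2\log n}$ and $t_0=\arccosh(1/\eta)$, and for $a>0$ put
\[
\ell(a)=\int_{\R}(1-a\cosh t)_+\,dt .
\]
The function $\ell$ is continuous and nonincreasing, and $\ell(\eta)=2t_0-2\sqrt{1-\eta^2}$ is the asserted limit. Write $\varphi_\theta=\varphi(\cdot-\theta)$, and let $P_\theta$ be the corresponding i.i.d.\ law.

\smallskip
{\em Lower bound.} Let $C_n$ be valid. For $|\Delta|\le t_0/b$, the density $\bar g=(\varphi_{\theta+\Delta}+\varphi_{\theta-\Delta})/2$ satisfies
\[
\bar g(x)=\varphi_\theta(x)\,e^{-\Delta^2/2}\cosh(\Delta(x-\theta))\le\varphi_\theta(x)\cosh(b\Delta)
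\quad\mbox{when }|x-\theta|\le b .
\]
With $s=1/\cosh(b\Delta)$ and $Z$ standard normal, it follows that
\[
D_s(\bar g,\varphi_\theta)\le\Pr\{|Z|>b-t_0/b\}=O\bigl(1/(nb)\bigr).
\]
Let $u$ be the conditional probability, given the data, that $\theta\notin C_n$. Parts (i), (iii) and (iv) of Lemma \ref{basic} give
\[
\tfrac12P_{\theta+\Delta}\{\theta\notin C_n\}+\tfrac12P_{\theta-\Delta}\{\theta\notin C_n\}\le\eta\cosh(b\Delta)+o(1),
\]
uniformly in $\theta$, $\Delta$ and $C_n$. Integrating over $\Delta$,
\[
\int_{-t_0/b}^{t_0/b}P_{\theta+\Delta}\{\theta\in C_n\}\,d\Delta\ge\frac{\ell(\eta)-o(1)}b .
\]
Now integrate over $|\theta|\le R$. By Fubini's theorem, the integral of the left side is at most
\[
\int_{|\theta'|\le R+t_0/b}E_{\theta'}|C_n|\,d\theta'\le2(R+t_0/b)\sup_{\theta'}E_{\theta'}|C_n| .
\]
Dividing by $2R$ and letting $R\to\infty$ gives $bL_n(\eta)\ge\ell(\eta)-o(1)$.

\smallskip
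{\em Upper bound.} Fix $0<\beta<1$ and put $\lambda=\beta b$. With $U$ an independent uniform variable on $[0,1]$, define
\[
W_n(\theta)=\frac{e^{-\lambda^2/2}}n\sum_{i=1}^n\cosh(\lambda(X_i-\theta)),\qquad
C_n=\{\theta:\ \eta W_n(\theta)<U\}.
\]
Since $W_n$ is convex, $C_n$ is an interval. If each $X_i$ is $N(\theta,1)$, then $EW_n(\theta)=1$, so $P\{\theta\notin C_n\}\le\eta$. Thus $C_n$ is valid.

By translation it suffices to compute the expected length under $P_0$. Put $A_\pm=n^{-1}\sum_ie^{\pm\lambda X_i-\lambda^2/2}$ and $A=\sqrt{A_+A_-}$. Then
\[
W_n(\theta)=A\cosh\bigl(\lambda\theta-\tfrac12\log(A_+/A_-)\bigr),
\]
and therefore $\lambda E_0|C_n|=E_0\,\ell(\eta A)$. The Cauchy--Schwarz inequality gives $A\ge e^{-\lambda^2/2}\ge1/n$, so that $\ell(\eta A)\le2\log(2n/\eta)$ always.

Fix $0<\gamma<1$ and choose $M$ with $\Pr\{Z\le M\}=1-\gamma$. The variables
\[
e^{\lambda X_i-\lambda^2/2}\,I\{X_i\le\lambda+M\}
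\]
are independent, have mean $1-\gamma$, and are bounded by $e^{\lambda^2/2+\lambda M}=n^{\beta^2+o(1)}$. By Chernoff's bound,
\[
P_0\{A_+<(1-\gamma)^2\}\le\exp\bigl(-n^{1-\beta^2-o(1)}\bigr),
\]
and the same holds for $A_-$. Consequently
\[
\limsup_{n\to\infty}\,bL_n(\eta)\le\beta^{-1}\ell\bigl(\eta(1-\gamma)^2\bigr).
\]
Letting $\gamma\to0$ and $\beta\to1$ completes the proof. $\Box$

\end{document}
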